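\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ELHr}{\ensuremath{\mathcal{ELH}^r}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\nt}[1]{\langle #1\rangle}
\newcommand{\rqs}[1]{\langle ?#1\rangle}
\newcommand{\HAck}{\ensuremath{\mathbf{F}_{\omega^\omega}}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{A Tight Bound for Why-Provenance Equivalence in \ELHr}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether two annotated TBoxes give the instances of a concept name the same provenance monomials over every annotated ABox of a given signature. For \ELHr{} without conjunctions or qualified restrictions on right-hand sides, and a commutative idempotent product (why-provenance), we show that this problem is decidable and complete for the hyper-Ackermannian class \HAck. It stays decidable and \HAck-hard for the left-absorbing product, while inverse roles make the commutative version undecidable. The upper bounds come from an exchange argument on derivation trees.
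\end{abstract}

\section{Introduction}

Provenance records which parts of an ontology are used to derive a consequence. Axioms and assertions are labelled with variables, the labels used in one derivation are multiplied into a \emph{monomial}, and the monomials of all derivations explain the consequence~\cite{GKT07,BOPP20}. Deleting a redundant axiom, or rewriting a TBox to speed up reasoning, may preserve every answer and still change these explanations. Before replacing one TBox by another, one thus needs to know whether they yield the same provenance \emph{on all possible data}.

Research on provenance in description logics has concentrated on a fixed ontology~\cite{BOPP20,BOP26}. In particular, Pe\~naloza~\cite{Pen21} viewed \ELHr{} derivations as runs of a weighted tree automaton. He placed the entailment of one monomial in NP for a commutative idempotent product, and in polynomial time for a left-absorbing product. For databases, comparing provenance over all instances is a classical problem, understood for conjunctive queries and several non-recursive extensions~\cite{Gre11,KRS14,BNPPT26}. Without provenance, containment of atomic queries is decidable in exponential time under \EL{} and \ELI{} TBoxes~\cite{BLW12,BHLW16}. We know of no decision procedure that compares the why-provenance of recursive TBoxes.

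In this paper we determine the complexity of this comparison, for the restricted syntax of \ELHr{} used in~\cite{BOPP20,Pen21} and with the data signature as part of the input. For the commutative product, containment and equivalence are \HAck-complete. They are hence decidable, but not in primitive recursive or even multiply recursive time, and hardness holds already in \EL. For the left-absorbing product they are \HAck-hard and belong to $\mathbf{F}_{\omega^{\omega^\omega}}$. With inverse roles, the commutative problems are undecidable. The same then holds for the why-provenance of monadic Datalog, whose ordinary containment problem is decidable~\cite{CGKV88}.

The difficulty is that a derivation must use \emph{all} the assertions of a monomial. This lets a TBox count, so that finite tree automata no longer suffice. We cut a derivation of the first TBox at a node and record what the second TBox can request across the cut. Although the requests are unbounded, they have a description whose size depends only on the TBoxes and the depth of the cut. A well-quasi-order on these descriptions then bounds the smallest counterexample. The order on hatted words used for this purpose grows out of the languages of first occurrences in~\cite{Pen21}. Comparing sets of configurations goes back to~\cite{JEM99}, and the lower bound builds on techniques from~\cite{HT18,Sch10,Bal20}, as indicated where they are used.

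\section{Preliminaries}

A \emph{monomial} is a finite word of variables, taken modulo one of two congruences. The \emph{commutative product} identifies words with the same letters. The \emph{left-absorbing product} identifies words that have the same letters, occurring for the first time in the same order. We write $[w]$ for the monomial of $w$, and $1$ for the empty word. Both products satisfy $xyx=xy$, and both congruences are preserved when words are substituted for variables.

We use the syntax and semantics of~\cite{BOPP20,Pen21}. Concepts are built by $C::=B\mid\top\mid C\sqcap C\mid\exists R.C$ from concept names $B$ and role names $R$. Axioms have the forms $C\sqsubseteq B$, $C\sqsubseteq\exists R$, $R\sqsubseteq S$ and $\op{ran}(R)\sqsubseteq B$. Assertions have the forms $B(a)$ and $R(a,b)$. A \emph{label} is a variable or $1$. A \emph{TBox} is a finite set of pairs of an axiom and a label, and an \emph{ABox} is a finite set of pairs of an assertion and a label. An assertion may thus carry several labels. A \emph{$\Sigma$-ABox} uses only concept and role names from the finite set $\Sigma$.

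An interpretation $\I$ maps individuals to elements of its domain, concept names to sets of pairs $(d,m)$, and role names to sets of triples $(d,e,m)$, where $d,e$ are elements and $m$ is a monomial. The set $\top^\I$ consists of all pairs $(d,1)$, and
\begin{align*}
(C\sqcap D)^\I&=\{(d,mn)\mid (d,m)\in C^\I,\ (d,n)\in D^\I\},\\
(\exists R.C)^\I&=\{(d,mn)\mid (d,e,m)\in R^\I,\ (e,n)\in C^\I\},\\
\op{ran}(R)^\I&=\{(e,m)\mid (d,e,m)\in R^\I\}.
\end{align*}
We read $\exists R$ as $\exists R.\top$. An inclusion with label $v$ is satisfied if every tuple on its left side, with monomial $n$, is on its right side with monomial $vn$. The pair $(B(a),m)$ is satisfied if $(a^\I,m)\in B^\I$, and likewise for role assertions. Entailment is defined as usual.

\begin{definition}[containment]
Let $A$ be a concept name. The TBox $\T_1$ is \emph{contained} in $\T_2$ w.r.t.\ $\Sigma$ and $A$ if $\T_1\cup\A\models(A(a),m)$ implies $\T_2\cup\A\models(A(a),m)$ for all $\Sigma$-ABoxes $\A$, individuals $a$ and monomials $m$. The TBoxes are \emph{equivalent} if each is contained in the other.
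\end{definition}
The input of both decision problems is $(\T_1,\T_2,\Sigma,A)$. As in~\cite{Pen21}, we ask which monomials occur and do not count their derivations. For the commutative product, this is why-provenance.

\begin{example}
Let $\T$ consist of the following axioms, all labelled with $1$:
\begin{gather*}
\exists R.(A\sqcap C)\sqsubseteq A,\qquad \exists S.A\sqsubseteq A,\qquad \op{End}\sqsubseteq A,\\
\exists R.C\sqsubseteq C,\qquad \exists S.C\sqsubseteq C,\qquad D\sqsubseteq C.
\end{gather*}
Take a path from $a_0$ with $i$ edges $R$ followed by $j\ge1$ edges $S$. Assert $D$ at the source of each $S$-edge and $\op{End}$ at the last individual, and give every assertion its own variable. In a derivation of $A(a_0)$, each $R$-edge starts one derivation of $C$, which ends in one assertion of $D$. Hence the commutative product of all variables is a monomial of $A(a_0)$ iff $i\ge j$.
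\end{example}

We use the fast-growing hierarchy as in~\cite{Sch16}. For limit ordinals, the fundamental sequences are $(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1)$ and $(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}$. The Hardy functions are $H^0(x)=x$, $H^{\alpha+1}(x)=H^\alpha(x+1)$ and $H^\lambda(x)=H^{\lambda(x)}(x)$, and $F_\alpha=H^{\omega^\alpha}$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathcal F_{<\alpha}$, the lower levels of the extended Grzegorczyk hierarchy. Hardness refers to reductions in $\mathcal F_{<\alpha}$. The classes used here are closed under complement and under elementary increases of the running time. We need two known facts.

\begin{description}
\item[(F1)] Let $N\gamma$ be the largest coefficient in the Cantor normal form of $\gamma$, including those in exponents. For each elementary $g$ there is $p\in\mathcal F_{<\omega^\omega}$ such that every sequence $\omega^{\omega^k}>\gamma_0>\gamma_1>\cdots$ with $N\gamma_i\le g(k+i)$ has length at most $F_{\omega^\omega}(p(k))$. For sequences below $\omega^{\omega^{\omega^k}}$, the same holds with the index $\omega^{\omega^\omega}$ in place of $\omega^\omega$ (\cite[Theorem~3.3]{Sch14} and~\cite[Section~4]{Sch16}).
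\item[(F2)] Given a two-counter Minsky machine $\mathcal M$ started at zero and a number $k$ in unary, it is \HAck-hard to distinguish the following cases: $\mathcal M$ halts with empty counters and their sum never exceeds $F_{\omega^\omega}(k)$; or $\mathcal M$ does not halt~\cite[Section~2.3]{Sch16}.
\end{description}

\section{The Derivations}

This section applies to both products. We describe provenance by a grammar, in the spirit of the completion rules of~\cite{BOPP20} and the automaton of~\cite{Pen21}.

Fix $\T$, $\Sigma$ and $A$. Let $R,R',S$ range over their role names, and $C,D$ over their concept names and the subconcepts of left-hand sides in $\T$. The nonterminal $\nt{S,R}$ derives that $S$ is a subrole of $R$. The nonterminal $\nt C$ derives $C$ at an individual, and $\nt C_S$ derives it at an anonymous $S$-successor. The nonterminals $\rqs B$, $\rqs{S^-}$ and $\rqs{S.C}$, with $B,S\in\Sigma$, are called \emph{requests}. In the following productions, $\circ$ is either absent or a role name.
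\begin{align*}
\nt{S,S}&\to\varepsilon, &\nt{S,R'}&\to v\,\nt{S,R} &&\text{if }(R\sqsubseteq R',v)\in\T,\\
\nt\top_\circ&\to\varepsilon, &\nt B_\circ&\to v\,\nt C_\circ &&\text{if }(C\sqsubseteq B,v)\in\T,\\
\nt{C\sqcap D}_\circ&\to\nt C_\circ\nt D_\circ, &\nt{\exists R.C}_\circ&\to\nt{S,R}\,v\,\nt D_\circ\nt C_S &&\text{if }(D\sqsubseteq\exists S,v)\in\T,\\
\nt B&\to\rqs B, &\nt B_S&\to v\,\nt{S,R} &&\text{if }(\op{ran}(R)\sqsubseteq B,v)\in\T,\\
\nt{\exists R.C}&\to\nt{S,R}\rqs{S.C}, &\nt B&\to v\,\nt{S,R}\rqs{S^-} &&\text{if }(\op{ran}(R)\sqsubseteq B,v)\in\T.
\end{align*}
A \emph{derivation} over $\A$ is a parse tree whose nodes are located at individuals. The productions above keep the location. A request at $a$ is expanded by one of the \emph{data productions}
\begin{align*}
\rqs B&\to u &&\text{if }(B(a),u)\in\A,\\
\rqs{S^-}&\to u &&\text{if }(S(b,a),u)\in\A,\\
\rqs{S.C}&\to u\,\nt C,\text{ with $\nt C$ located at $b$,} &&\text{if }(S(a,b),u)\in\A.
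\end{align*}
The \emph{yield} of a derivation is the word of variables at its leaves.

\begin{lemma}\label{lem:grammar}
For a $\Sigma$-ABox $\A$, we have $\T\cup\A\models(A(a),m)$ iff some derivation of $\nt A$ at $a$ has a yield $w$ with $[w]=m$.
\end{lemma}
\begin{proof}
We identify yields with their monomials. Write $n\equiv_k n'$ if $kn=kn'$. Since $kxy=kxky$, this is a congruence, and $k\equiv_k1$.

Let $\I$ be a model. Induction on derivations gives three statements.
\begin{enumerate}
\item If $\nt{S,R}$ yields $c$ and $(d,e,k)\in S^\I$, then $(d,e,ck)\in R^\I$.
\item If $\nt C$ at $a$ yields $w$, then $(a^\I,w)\in C^\I$.
\item If $\nt C_S$ yields $w$ and $(d,e,k)\in S^\I$, then $(e,n)\in C^\I$ for some $n\equiv_kw$.
\end{enumerate}
Two productions need comment. For $\nt B_S\to v\nt{S,R}$, the model gives the monomial $vck\equiv_kvc$. For the production using $D\sqsubseteq\exists S$, a pair $(d,n)\in D^\I$ gives an $S$-edge from $d$ with monomial $vn$. By 1 and 3 we get $(d,cvnw)\in(\exists R.C)^\I$, where $c$ and $w$ are the yields of $\nt{S,R}$ and $\nt C_S$. This proves the ``if'' direction.

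Conversely, take as domain the individuals and one element $e_{S,k}$ for each role name $S$ and monomial $k$. Let $W_C(a)$ be the set of yields of $\nt C$ at $a$. Let $W_C(e_{S,k})$ be the set of monomials $\equiv_k$-equivalent to a yield of $\nt C_S$. Put $B^\I=\{(d,n)\mid n\in W_B(d)\}$. For every yield $c$ of $\nt{S,R}$, put into $R^\I$ the triples $(a,b,cu)$ with $(S(a,b),u)\in\A$, and the triples $(d,e_{S,vn},cvn)$ with $(D\sqsubseteq\exists S,v)\in\T$ and $n\in W_D(d)$.

By induction on $C$, $(d,n)\in C^\I$ implies $n\in W_C(d)$. For an edge to $e_{S,k}$, this uses that $n'\equiv_kw$ implies $ckn'=ckw$. Each axiom is now satisfied by its production or by the definition of $R^\I$; for a range restriction at $e_{S,k}$ we use $vck\equiv_kvc$. Thus $\I$ is a model in which $A(a)$ has only the monomials of derivations. \qed
\end{proof}

A \emph{skeleton} is a derivation $\rho$ of $\nt A$ for $\T_1$, at a fixed individual $a_0$, in which each data production creates its own assertion. This assertion has a fresh variable and, if it is a role assertion, a fresh individual $b$. We write $\A_\rho$ for the ABox created and $w_\rho$ for the yield. Up to renaming, skeletons are the parse trees of a context-free grammar. We call $\rho$ \emph{matched} if $\T_2\cup\A_\rho\models(A(a_0),[w_\rho])$.

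\begin{lemma}\label{lem:skeleton}
$\T_1$ is contained in $\T_2$ iff every skeleton is matched.
\end{lemma}
\begin{proof}
Necessity follows from Lemma~\ref{lem:grammar}. Conversely, a $\T_1$-derivation over $\A$ determines a skeleton $\rho$ with the same productions. Map the individuals and fresh variables of $\A_\rho$ back to the individuals and labels they stand for. This sends $\A_\rho$ into $\A$ and $w_\rho$ to the original yield. It sends a $\T_2$-derivation matching $\rho$ to one over $\A$ with the required monomial. \qed
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Our goal is to bound the height of a smallest unmatched skeleton, for the commutative product. Let $n$ be the size of the input, $V$ the set of variables in $\T_1\cup\T_2$, and $\Gamma$ the set of requests for $\T_2$.

\subsection{Traces}

Let $\nu$ be a nonterminal node of a skeleton $\rho$, located at $a_\nu$. Write $w_\rho=p\,\ell\,s$, where $\ell$ is the yield of the subtree at $\nu$. The assertions created in this subtree, and their variables, are \emph{inner}. The other assertions of $\A_\rho$, and their variables, are \emph{outer}.

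An \emph{open derivation} is a $\T_2$-derivation of $\nt A$ at $a_0$ that uses only outer assertions, but may leave requests at $a_\nu$ unexpanded. These requests are letters of its yield. A \emph{filling} of $r\in\Gamma$ is the yield of a $\T_2$-derivation of $r$ at $a_\nu$ whose first production uses an inner assertion.

Derivations move only forwards along role assertions, and the individuals reachable from $a_0$ form a tree. This has two consequences. First, fillings contain no outer variable, and the yields of $\nt A$ at $a_0$ for $\T_2$ are exactly the yields of open derivations with all requests replaced by fillings. Second, if $\nu$ has depth $i$, then the ancestors of unexpanded requests are located on the path from $a_0$ to $a_\nu$, which has at most $i+1$ individuals.

An open derivation is \emph{admissible} if its yield contains every outer variable. Its \emph{window} is its whole yield; Section~\ref{sec:noncomm} will use smaller windows. Delete from the window all outer variables, and all but the first occurrence of each variable from $V$. Then put a hat on the first occurrence of each remaining letter. The words obtained in this way from admissible derivations are the \emph{traces} at $\nu$.

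To \emph{fill} a word over these letters is to drop the hats and replace each occurrence of a request by a filling. The word is \emph{successful} at $\nu$ if it can be filled so that its letters are exactly the inner variables and the variables from $V$ that occur in $w_\rho$. By the first consequence above,
\begin{equation}\label{eq:match}
\text{$\rho$ is matched iff some trace at $\nu$ is successful at $\nu$.}
\end{equation}
The \emph{type} of $\nu$ consists of its nonterminal and the set of variables from $V$ in $\ell$. Write $z\preceq z'$ if $z$ and $z'$ have the same hatted letters and each letter occurs in $z'$ at least as often as in $z$.

\begin{lemma}\label{lem:exchange}
Let $\mu$ be a proper descendant of $\nu$ with the same type, and suppose that for each trace $z$ at $\nu$ there is a trace $z'\succeq z$ at $\mu$. Let $\rho'$ be obtained by replacing the subtree at $\nu$ with the subtree at $\mu$. If $\rho'$ is matched, then so is $\rho$.
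\end{lemma}
\begin{proof}
In $\rho'$, the node $\nu$ keeps its outer assertions and hence its traces, while it has the inner assertions of $\mu$. As the types agree, $w_\rho$ and $w_{\rho'}$ contain the same variables from $V$. By~\eqref{eq:match} for $\rho'$, some trace $z$ at $\nu$ is therefore successful at $\mu$ in $\rho$. Take a trace $z'\succeq z$ at $\mu$. Each additional letter of $z'$ is a request $r$ such that $\hat r$ occurs in $z$. Giving it the filling of $\hat r$ adds no new variable, so $z'$ is successful at $\mu$. Now apply~\eqref{eq:match} to $\mu$. \qed
\end{proof}

\subsection{Patterns}

There may be infinitely many traces at a node. We summarise them by simple regular expressions~\cite{ACBJ04}, using a pumping argument of the kind known for subword closures of context-free languages~\cite{Cou91}. The summary will not depend on the size of the subtrees beside the branch.

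A \emph{pattern} is a word over the alphabet $\Xi=\Gamma\cup\hat\Gamma\cup\hat V\cup\{\Delta^*\mid\Delta\subseteq\Gamma\}$. Its \emph{instances} arise by replacing each symbol $\Delta^*$ with a word over $\Delta$. It is \emph{valid} at $\nu$ if each instance is a scattered subword of a trace at $\nu$ with the same hatted letters.

\begin{lemma}\label{lem:pattern}
There is an elementary function $g$ such that every trace at a node of depth $i$ is an instance of a valid pattern of length at most $g(n+i)$.
\end{lemma}
\begin{proof}
Fix an admissible derivation with the given trace, and cut its yield into \emph{zones}. Each position that receives a hat is one zone, and so is each maximal factor of the window without such a position. The parts before and after the window, if any, are two further zones. There are at most $2|\Gamma|+2|V|+3$ zones.

\emph{Mark} the requests in the window that receive no hat. \emph{Colour} each proper ancestor of a marked leaf with its nonterminal, its location, and the zones of the first and last positions of its yield. As only $i+1$ locations are possible, the number $M$ of colours is polynomial in $n+i$.

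Suppose that $\eta'$ lies below $\eta$ and has the same colour. Write the yield of $\eta$ as $y\,y'\,y''$, where $y'$ is the yield of $\eta'$. Each of $y$ and $y''$ lies within one zone. If it is not empty, that zone has at least two positions and so carries no hat. We may repeat the part of the derivation between $\eta$ and $\eta'$, obtaining $y^ty'(y'')^t$ for any $t\ge1$. This only repeats factors in place inside their zones. Hence it preserves admissibility and the hats, and copies of marked leaves are marked.

We define a pattern $\pi(\eta)$ for the part of the trace below $\eta$. If $\eta$ is not coloured, take that part itself; it has at most one letter without a hat. Otherwise choose a lowest node $\eta'$ with the colour of $\eta$ in the subtree at $\eta$, possibly $\eta$ itself. If its children are $\eta_1,\dots,\eta_r$, put
\[
\pi(\eta)=\Delta^*\,\pi(\eta_1)\cdots\pi(\eta_r)\,(\Delta'')^*,
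\]
where $\Delta$ and $\Delta''$ are the sets of marked requests in $y$ and $y''$. The trace is an instance of the pattern of the root. The repeated parts used in the construction are disjoint, and repeating all of them often enough shows that this pattern is valid.

Finally, $r\le4$, and the colour of $\eta$ does not occur in the subtrees at the $\eta_j$. By induction, a subtree with $j$ colours has a pattern with at most $6^j$ symbols without a hat. The total length is at most $6^M+|\Gamma|+|V|$. \qed
\end{proof}

For $\nu$ of depth $i$, let $E_\nu$ be the finite set of its valid patterns of length at most $g(n+i)$. We compare patterns by $\preceq$, as words over $\Xi$. If $\pi\preceq\pi'$, then each instance of $\pi$ is $\preceq$ some instance of $\pi'$. So if every pattern of $E_\nu$ is $\preceq$ some pattern of $E_\mu$, then every trace at $\nu$ is $\preceq$ some trace at $\mu$.

\subsection{The Height of a Counterexample}

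Let $\rho$ be an unmatched skeleton with as few nodes as possible. Let $\nu_0,\nu_1,\dots$ be the nonterminal nodes along a branch, with types $t_i$ and pattern sets $E_i$. Lemma~\ref{lem:exchange} and minimality give:
\begin{equation}\label{eq:bad}
\text{if $i<j$ and $t_i=t_j$, then some $\pi\in E_i$ is $\preceq$ no pattern of $E_j$.}
\end{equation}
Such sequences of finite sets of vectors are studied in~\cite{Bal20}. We bound their length by a direct argument that will also serve for words.

A \emph{piece} is the set of patterns with a prescribed set of hatted letters, in which each symbol from some $Z\subseteq\Xi$ occurs a prescribed number of times. Its \emph{rank} is $|\Xi\setminus Z|$. Pieces have the following property.
\begin{itemize}
\item[($\ast$)] If $\pi$ lies in the piece $P$, then $\{\pi'\in P\mid\pi\not\preceq\pi'\}$ is covered by finitely many pieces of smaller rank.
\end{itemize}
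Indeed, some symbol outside $Z$ occurs less often in $\pi'$ than in $\pi$. Prescribing this symbol and its number of occurrences gives at most $|\pi|$ pieces.

A \emph{cell} $(t,\mathcal P)$ consists of a type and a finite list of pieces. It \emph{covers} the index $j$ if $t_j=t$ and each pattern of $E_j$ lies in a piece of $\mathcal P$. We construct finite lists $L_i$ of cells that cover all indices $j\ge i$. The list $L_0$ has one cell for each type, containing all pieces with $Z=\emptyset$.

Given $L_i$, choose a cell $(t,\mathcal P)$ that covers $i$. To get $L_{i+1}$, replace it by one cell $(t,\mathcal P_\pi)$ for each $\pi\in E_i$. Here $\mathcal P_\pi$ arises from $\mathcal P$ by replacing one piece containing $\pi$ with the pieces from~($\ast$). If the removed cell covered $j>i$, then $(t,\mathcal P_\pi)$ covers $j$ for the pattern $\pi$ from~\eqref{eq:bad}.

With $\oplus$ denoting the natural sum of ordinals, put
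\[
\gamma_i=\bigoplus_{(t,\mathcal P)\in L_i}\omega^{\,o(\mathcal P)},\qquad\text{where }o(\mathcal P)=\bigoplus_{P\in\mathcal P}\omega^{\,\op{rank}(P)}.
\]
Since $o(\mathcal P_\pi)<o(\mathcal P)$, we have $\gamma_{i+1}<\gamma_i$. All these ordinals are below $\omega^{\omega^k}$ for $k=n+|\Xi|+1$. Step $i$ adds at most $|E_i|$ cells and lengthens lists of pieces by at most $g(n+i)$. Hence $N\gamma_i$ is bounded by an elementary function of $k+i$. By (F1), the height of $\rho$ is at most $F_{\omega^\omega}(p(n))$ for some $p\in\mathcal F_{<\omega^\omega}$.

It remains to enumerate the skeletons up to this height. Whether one of them is matched is decided by computing, as a least fixpoint, the finite set of monomials of each nonterminal at each individual. All this takes time elementary in $n$ and the height, and Lemma~\ref{lem:skeleton} yields the following.

\begin{theorem}\label{thm:upper}
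For the commutative product, containment and equivalence of \ELHr{} TBoxes are in \HAck.
\end{theorem}

\section{The Lower Bound}\label{sec:lower}

The reduction has three steps. TBoxes simulate nets, nets detect errors in the runs of a machine that stores a set of vectors, and such a machine can give a Minsky machine a very large budget. All axioms in our reductions are labelled with $1$.

\subsection{Copy Nets}

A \emph{copy net} is a nondeterministic finite automaton with $l$ counters, initially zero. Each letter $\sigma$ has a matrix $M_\sigma\in\{0,1\}^{l\times l}$. A transition $(q,\sigma,\delta^-,\delta^+,q')$, with $\delta^-,\delta^+\in\mathbb N^l$ in unary, applies to counter values $c\ge\delta^-$ and changes them to $M_\sigma(c-\delta^-)+\delta^+$. Acceptance is by final state.

Let $J\ge1$ bound the entries of all $\delta^-$. The signature $\Sigma$ has a role name $R_\sigma$ for each letter, and concept names $\op{Start}$, $\op{End}$ and $D_{i,j}$ for $1\le i\le l$, $1\le j\le J$. Let $D$ be the conjunction of all $D_{i,j}$. The TBox $\T_1$ consists of
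\[
\op{Start}\sqcap X\sqsubseteq A,\qquad D\sqcap\exists R_\sigma.X\sqsubseteq X,\qquad D\sqcap\op{End}\sqsubseteq X .
\]
Its skeletons correspond to the words $\sigma_1\cdots\sigma_T$. The ABox of a skeleton is a path $a_0,\dots,a_T$ spelling the word, with $\op{Start}(a_0)$, $\op{End}(a_T)$, and all $D_{i,j}$ at every individual.

The TBox $\T_2$ contains $\op{Start}\sqcap P_{q_0}\sqsubseteq A$ for the initial state $q_0$, and $D\sqcap\op{End}\sqsubseteq P_q$ for each final state $q$. It also contains
\[
D_{\delta^-}\sqcap\exists R_\sigma.(P_{q'}\sqcap C^{\delta^+})\sqsubseteq P_q,\qquad D_{i,j}\sqsubseteq C_i,\qquad \exists R_\sigma.C^{M_\sigma e_i}\sqsubseteq C_i
\]
for all transitions, letters and indices. Here $e_i$ is the $i$th unit vector, $D_{\delta^-}$ is the conjunction of the $D_{i,j}$ with $j>\delta^-_i$, and $C^\delta$ is a conjunction with $\delta_i$ copies of each $C_i$. Empty conjunctions are $\top$.

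\begin{lemma}\label{lem:net}
The skeleton of a word is matched iff the net accepts the word.
\end{lemma}
\begin{proof}
Call a node $\nt{C_i}$ a \emph{token}, and let the vector $c_t$ count the tokens at $a_t$. In any derivation, the nodes $\nt{P_q}$ describe a sequence of transitions reading the word, from $q_0$ to a final state.

Suppose that all assertions are used, and consider the transition leaving $a_t$. The assertions $D_{i,j}(a_t)$ with $j\le\delta_i^-$ must be used by distinct tokens $\nt{C_i}$ at $a_t$, which then have no descendants at $a_{t+1}$. Hence $c_t\ge\delta^-$ and $c_{t+1}\le M_\sigma(c_t-\delta^-)+\delta^+$. Since $c_0=0$ and updates are monotone, the transitions form an accepting run.

Conversely, follow an accepting run. Spend $\delta^-_i$ tokens on these assertions, and move all other tokens along the edge. At $a_T$, every remaining token stops by using $D_{i,1}$. All assertions are then used. \qed
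\end{proof}
By Lemma~\ref{lem:skeleton}, $\T_1$ is contained in $\T_2$ iff the net accepts all words.

\subsection{Set Machines}

A \emph{set machine} has a finite control, registers $c\in\mathbb N^r$, and a finite set $\Set\subseteq\mathbb N^{d+1}$. The first $d+1$ registers are called $x$. A transition carries finitely many inequalities
\begin{equation}\label{eq:ineq}
w\cdot c+a\le u\cdot c'\qquad(w,u\in\mathbb N^r,\ a\in\mathbb Z,\text{ in unary}),
\end{equation}
and may change $c$ to any $c'$ that satisfies them. It then performs at most one of the following operations, with the new value of $x$:
\begin{itemize}
\item $\op{put}$ adds $x$ to $\Set$;
\item $\op{take}$ removes all elements $e\le x$, compared componentwise;
\item $\op{check}_i$ blocks unless $e_i\le x_i$ for all $e\in\Set$.
\end{itemize}
A run is \emph{successful} if it leads from the initial state, with $\Set=\emptyset$ and any register values, to the final state. In the next lemma, nondeterminism is used to find errors in an encoded run, as is done for one-counter nets in~\cite{HT18}.

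\begin{lemma}\label{lem:machine}
From a set machine one can build, in polynomial time, a copy net that rejects some word iff the machine has a successful run.
\end{lemma}
\begin{proof}
Encode a candidate run as $\$\,b_0\,\tau_1\,b_1\cdots\tau_T\,b_T\,\$$. The $\tau_t$ are transitions. Each block $b_t$ is a word over $\{1,\dots,r\}$, and the number of letters $j$ in it is the value of register $j$. The letters $\$$ and $\tau_t$ are \emph{separators}. The net guesses one of three errors, and accepts if it can confirm it.

First, the word may have the wrong form, or its transitions may not form a path from the initial to the final state. This is a regular condition.

Second, an inequality~\eqref{eq:ineq} of $\tau_t$ may fail. Using one counter, the net adds $w_j$ for each letter $j$ of $b_{t-1}$, adds $\max(a,0)$ at $\tau_t$, and subtracts $u_j$ for each letter $j$ of $b_t$. At the next separator it subtracts $1+\max(-a,0)$. This is possible iff the inequality fails.

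Third, a check may fail. The net guesses a $\op{put}$ and loads the inserted vector $e$ into $d+1$ counters while it reads the following block. Every separator overwrites $d+1$ scratch counters with a copy of $e$; apart from this, the matrices leave all counters unchanged. The net can thus verify $e_i>x_i$ in any later block, by decrementing scratch counter $i$ at each letter $i$ and once more at the closing separator. At every $\op{take}$ it must verify this for some $i$, which means that $e$ stays in $\Set$. It accepts if it verifies $e_i>x_i$ at a $\op{check}_i$.

The rejected words are exactly the encodings of successful runs. \qed
\end{proof}

\subsection{The Budget}

The registers of a set machine can always grow by mistake. Following~\cite{Sch10}, we compute a large number, use it as a budget, and then undo the computation, so that any mistake in between shows at the end. We store ordinals as sets of vectors with a row index, as in~\cite[Lemma~3.1]{Bal20}, and use a norm-based hierarchy in the style of~\cite{BCW94}.

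Write $x=(\beta,h)$ with $\beta\in\mathbb N^d$, and call $h$ the \emph{height}. Let $\le_{\rm lex}$ be the lexicographic order on $\mathbb N^d$, with the first coordinate most significant. A \emph{diagram} $Y$ is a sequence of \emph{rows} $Y(1)\ge_{\rm lex}Y(2)\ge_{\rm lex}\cdots$ that is eventually $0$. Diagrams are well-ordered by comparing the first row where they differ. Let $\|Y\|$ be the maximum of the entries of $Y$ and the number of its non-zero rows. The set $\Set$ represents the diagram
\[
Y_\Set(j)=\max\nolimits_{\rm lex}\{\beta\mid(\beta,h)\in\Set,\ h\ge j\},\qquad\text{where }\max\emptyset=0.
\]
Define $\Phi(0,n)=n$ and, for $Y\neq0$,
\[
\Phi(Y,n)=\max\{\Phi(Z,2n)\mid Z<Y,\ \|Z\|\le n\}.
\]
By induction, $\Phi(Y,n)\ge n$, and $\Phi$ is monotone in both arguments.

Let $(\mathcal M,k)$ be as in (F2). Put $d=k+3$, $n_0=k+2$ and $\beta^*=(1,0,\dots,0,1)$, and let $Y_0$ have $\beta^*$ as its only non-zero row.

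\begin{lemma}\label{lem:large}
$\Phi(Y_0,n_0)\ge F_{\omega^\omega}(k)$.
\end{lemma}
\begin{proof}
For $\alpha=\omega^{\gamma_1}+\dots+\omega^{\gamma_m}\le\omega^{\omega^{k+1}}$ in Cantor normal form, let $Y_\alpha$ have the rows $(\gamma_j,1)$, where $\gamma_j$ is written as its vector of $k+2$ coefficients. This encoding preserves the order. We show by induction on $\alpha$ that $\Phi(Y_\alpha,n)\ge H^\alpha(t)$ whenever $n\ge\|Y_\alpha\|+t+1$.

The case $\alpha=0$ is clear. If $\alpha=\alpha'+1$, take $Z=Y_{\alpha'}$. Then $\|Z\|\le n$ and $2n\ge\|Z\|+t+2$. If $\alpha$ is a limit, take $Z=Y_{\alpha(t)}$. Then $\|Z\|\le\|Y_\alpha\|+t+1\le n$ and $2n\ge\|Z\|+t+1$. In both cases the induction hypothesis applies to $\Phi(Z,2n)$. The lemma is the case $\alpha=\omega^{\omega^{k+1}}$ and $t=k$. \qed
\end{proof}

We describe the machine by programs over the registers $x$, $n$, $y_1$ and $y_2$. An assignment $c_j:=f$ stands for $f\le c'_j$, and $c_j:=*$ leaves $c'_j$ unconstrained. Thus $n:=n/2$ means $n\le2n'$, and a maximum gives several inequalities. In every step, each register that is not assigned satisfies $c_j\le c'_j$. A requirement such as $c_j=0$ is an inequality~\eqref{eq:ineq} with $u=0$. We write $\op{check}_h$ for $\op{check}_{d+1}$, and $\op{check}$ for all $d+1$ checks in sequence. Let
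\begin{align*}
\op{next}_i(\beta)&=(\beta_1,\dots,\beta_{i-1},\beta_i+1,0,\dots,0),\\
\op{prev}_i(\beta)&=(\beta_1,\dots,\beta_{i-1},\beta_i-1,n,\dots,n).
\end{align*}
There are three routines, in which $i$ is chosen nondeterministically.
\begin{description}
\item[Raise.] $x:=*$; $\op{take}$. Then either require $\beta=0$, or perform any number of steps $\beta:=\op{next}_i(\beta)$ followed by $\op{put}$.
\item[Down.] $h:=*$; $\op{check}_h$; $\beta:=*$; $\op{take}$; $h:=h-1$; $\op{put}$. Then, in one step, require $\beta_{i+1}=\dots=\beta_d=0$ and set $x:=(\op{prev}_i(\beta),n)$. Finally, $\op{put}$; $n:=2n$.
\item[Up.] $n:=n/2$; $x:=*$; $\op{check}$; $n:=\max(n,x_1,\dots,x_{d+1})$. Then $x:=*$; $\op{take}$; $h:=*$; $\op{check}_h$; $x:=(\op{next}_i(\beta),h+1)$; $\op{put}$.
\end{description}

\begin{lemma}\label{lem:sound}
No execution of a routine decreases $\Phi(Y_\Set,n)$.
\end{lemma}
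\begin{proof}
Let $Y,n$ be the values before the routine, and $Y',n'$ those after it.

\emph{Raise.} Either all removed elements have vector $0$, or an element is inserted whose height and vector are at least theirs, the vector in the order $\le_{\rm lex}$. So no row decreases, and neither does $n$.

\emph{Down.} Clearly $n'\ge2n$, which settles the case $Y=0$. Let $(\beta,h)$ be the value of $x$ at the $\op{take}$. No element had height above $h$. The first $\op{put}$ ensures $Y'(j)\ge_{\rm lex}Y(j)$ for $j<h$. The second inserts an element of height at least $n$, whose vector is $\ge_{\rm lex}$ every $\beta'<_{\rm lex}\beta$ with entries at most $n$.

It suffices to show $Y'\ge Z$ for every $Z<Y$ with $\|Z\|\le n$. Let $j$ be the first row where $Z$ and $Y$ differ, so $j\le h$. If $Y'(j)\ge_{\rm lex}Y(j)$, then $Y'>Z$. Otherwise $j=h$ and an element defining $Y(h)$ was removed, so $Y(h)\le_{\rm lex}\beta$. All rows of $Z$ from $h$ onwards are then $<_{\rm lex}\beta$, and $Z$ has at most $n$ non-zero rows. Hence each row of $Y'$ is at least the corresponding row of $Z$.

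\emph{Up.} The first four instructions ensure $2n'\ge n$ and $\|Y\|\le n'$. Let $(\beta',h')$ be the inserted element. The removed elements have vectors $<_{\rm lex}\beta'$, and the remaining ones have heights below $h'$. So no row before $h'$ decreases, and row $h'$ strictly increases. Thus $Y'>Y$, and $\Phi(Y',n')\ge\Phi(Y,2n')\ge\Phi(Y,n)$. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
Start from $\Set=\{(\beta^*,1)\}$ and $n=n_0$. Using Raise and Down, the machine can reach a configuration in which all elements have height $0$. From there, using Raise and Up, it can reach one with $n=n_0$ and $\Set\subseteq\{(\beta^*,0),(\beta^*,1)\}$.
\end{lemma}
\begin{proof}
All vectors in this proof are $\le_{\rm lex}\beta^*$. Put $Y(0)=\beta^*$ for each diagram $Y$. Call $\Set$ \emph{tidy} if $\beta=Y_\Set(h)\ne0$ for all $(\beta,h)\in\Set$. Raise can take an offending element $(\beta,h)$, and then put $(Y_\Set(h),h)$ unless $Y_\Set(h)=0$. This preserves the diagram and $n$, and lowers the number of offending elements. We may therefore make $\Set$ tidy after every routine.

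Let $Y=Y_\Set\neq0$ with $\|Y\|\le n$. Let $\beta=Y(h)$ be the last non-zero row, and $i$ the last non-zero coordinate of $\beta$. Execute Down with $(\beta,h)$ and $i$, and with no unnecessary growth. The new diagram $Z$ keeps the rows before $h$, has $\op{prev}_i(\beta)$ in rows $h,\dots,n$, and is $0$ afterwards. So $Z<Y$ and $\|Z\|\le n$, and the register $n$ is doubled. Repeating this leads to the diagram $0$, where a tidy set has only elements of height $0$.

Each such step can be undone by Up. Halve the register $n$, and pass $\op{check}$ with $x=(n,\dots,n)$. Taking $(\op{prev}_i(\beta),n)$ from a tidy set for $Z$ removes exactly the elements of height at least $h$. Then $\op{check}_h$ passes with height $h-1$, and $(\beta,h)$ is put. This restores $Y$. In the end we obtain $n_0$ and a tidy set for $Y_0$. \qed
\end{proof}

The machine for $(\mathcal M,k)$ works in four phases.
\begin{enumerate}
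\item $x:=(\beta^*,1)$; $\op{put}$; $n:=n_0$.
\item Execute Raise and Down any number of times. Then $h:=*$; $\op{check}_h$; require $h=0$.
\item Set $y_1,y_2:=0$ and simulate $\mathcal M$. An increment is $(y_j,n):=(y_j+1,n-1)$, a decrement is $(y_j,n):=(y_j-1,n+1)$, and a zero test requires $y_j=0$. In the halting state, require $y_1=y_2=0$.
\item Execute Raise and Up any number of times. Then $x:=*$; $\op{check}$; require $x\le(\beta^*,1)$ and $n\le n_0$.
\end{enumerate}

Consider a successful run, and let $n_2$ and $n_3$ be the values of $n$ after phases~2 and~3. At both moments $Y_\Set=0$. Lemma~\ref{lem:sound} and the final tests give
\[
\Phi(Y_0,n_0)\le n_2\qquad\text{and}\qquad n_3\le\Phi(Y_0,n_0).
\]
During phase~3, the sum $n+y_1+y_2$ starts at a value of at least $n_2$ and never decreases. It ends at a value of at most $n_3$, so it equals $n_2$ throughout. Thus the counters start at zero and every simulated step is exact. Hence $\mathcal M$ halts.

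Conversely, let $\mathcal M$ halt within the bound of (F2), and follow Lemma~\ref{lem:complete}. By Lemmas~\ref{lem:large} and~\ref{lem:sound}, phase~2 ends with $n\ge F_{\omega^\omega}(k)$. So $\mathcal M$ can be simulated exactly, which restores $n$, and phase~4 succeeds.

With Lemmas~\ref{lem:net} and~\ref{lem:machine}, this proves that containment is \HAck-hard. In our TBoxes no name from $\Sigma$ occurs on the right, $A$ does not occur on the left, and no other name is shared. The monomials of $A(a)$ under $\T_1\cup\T_2$ are therefore those under $\T_1$ together with those under $\T_2$. So $\T_1$ is contained in $\T_2$ iff $\T_1\cup\T_2$ is equivalent to $\T_2$. Together with Theorem~\ref{thm:upper}, we obtain the main result.

\begin{theorem}\label{thm:main}
For the commutative product, containment and equivalence of \ELHr{} TBoxes are \HAck-complete. Hardness holds for \EL{} TBoxes whose axioms all have the form $C\sqsubseteq B$ and the label $1$.
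\end{theorem}

\section{The Non-commutative Case}\label{sec:noncomm}

We turn to the left-absorbing product, and identify a monomial with its word of first occurrences. The second TBox must now discover the assertions in the same order as the first. We adapt Section~\ref{sec:upper} by changing four notions: types, windows, success and the order $\preceq$.

Let $w_\rho=p\,\ell\,s$ be the factorisation at $\nu$, and let $s'$ be the longest prefix of $s$ over $V$. Write $[w_\rho]=m_1m_2m_3$, where $m_1=[p]$ and $m_1m_2=[p\ell s']$. All inner variables lie in $m_2$, and $m_3$ is empty or starts with an outer variable. Let $w|_V$ denote the projection of $w$ to $V$, and let $\Pi(r)$ be the set of monomials $[w|_V]$ for the fillings $w$ of $r$.

The \emph{type} of $\nu$ now consists of its nonterminal, the monomials $[p|_V]$, $[\ell|_V]$ and $[s']$, and the sets $\Pi(r)$. The number of types is elementary in $n$. An open derivation is \emph{admissible} with \emph{window} $y_2$ if its yield is $y_1y_2y_3$ and
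\begin{enumerate}
\item $y_1$ contains no request and $[y_1]=m_1$;
\item each outer variable of $y_2$ occurs in $m_1$;
\item replacing each request $r$ in $y_3$ by a suitable element of $\Pi(r)$ gives a word $y_3'$ with $[m_1m_2y_3']=m_1m_2m_3$.
\end{enumerate}
These conditions depend only on the type of $\nu$ and on the skeleton outside its subtree. Traces are obtained from windows as before. A word is \emph{successful} if it can be filled to a word $w$ with $[m_1w]=m_1m_2$. This depends only on the type of $\nu$ and on its subtree. Finally, $z\preceq z'$ now means that $z$ is a scattered subword of $z'$ with the same hatted letters.

Statement~\eqref{eq:match} remains true. Given a successful trace, fill the window accordingly, and fill $y_3$ as in condition~3. The inner variables that this adds to $y_3$ have already occurred in $m_2$, so the resulting monomial is $m_1m_2m_3$. Conversely, take a matching derivation. Every filling starts with an inner variable, so the shortest prefix of the yield with monomial $m_1$ meets no filling. Let this prefix be $y_1$. Let $y_3$ begin at the first occurrence of the first letter of $m_3$, which lies in no filling, or be empty if $m_3$ is. Removing the fillings leaves an admissible derivation with a successful trace.

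Lemma~\ref{lem:exchange} also remains true. The node $\nu$ has the same type in $\rho'$ as in $\rho$. So it has the same traces, and success at $\nu$ in $\rho'$ coincides with success at $\mu$ in $\rho$. If $z\preceq z'$, each additional request $r$ in the trace $z'$ comes \emph{after} $\hat r$. Giving it the filling of $\hat r$ thus changes no first occurrence.

The proof of Lemma~\ref{lem:pattern} applies as written. Repeating a factor in place inside a zone preserves conditions~1--3, if a repeated factor of $y_3$ is filled like the original. Hence~\eqref{eq:bad} holds for the new order.

It remains to supply pieces, which we do as in the residual analysis of~\cite{SS11}. A piece is now the set of patterns with a prescribed set of hatted letters that lie in a product $G_1\cdots G_m$. Each factor is either $\{\xi,\varepsilon\}$ with $\xi\in\Xi$, of rank $1$, or $\Theta^*$ with $\emptyset\ne\Theta\subseteq\Xi$, of rank $\omega^{|\Theta|}$. The rank of the piece is the natural sum of the ranks of its factors. The cells of $L_0$ use the product $\Xi^*$.

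To verify~($\ast$), factorise $\pi=\pi_1\cdots\pi_m$ and $\pi'=\pi'_1\cdots\pi'_m$ along the product. If $\pi\not\preceq\pi'$, then some $\pi_j$ is not a subword of $\pi'_j$. If $G_j=\{\xi,\varepsilon\}$, then $\pi_j'$ is empty and we delete $G_j$. If $G_j=\Theta^*$ and $\pi_j=\xi_1\cdots\xi_l$, then greedy matching shows that $\pi'_j$ lies in
\[
(\Theta\setminus\{\xi_1\})^*\,\{\xi_1,\varepsilon\}\,(\Theta\setminus\{\xi_2\})^*\cdots\{\xi_{l-1},\varepsilon\}\,(\Theta\setminus\{\xi_l\})^* .
\]
We substitute this product for $G_j$, omitting factors $\emptyset^*$. In both cases the rank decreases. We obtain at most $m$ pieces, each with at most $m+2|\pi|$ factors, so $N\gamma_i$ still has an elementary bound. The ordinals $\gamma_i$ now lie below $\omega^{\omega^{\omega^k}}$, and (F1) puts both problems in $\mathbf F_{\omega^{\omega^\omega}}$.

For the lower bound, the order of the tokens can act as a queue. Reachability of a control state in a system with one lossy channel, initially empty, is \HAck-hard~\cite{CS08,Sch16}. A sequence of writes $!b$ and reads $?b$ is executable iff its reads can be assigned, injectively and in order, to earlier writes of the same letter. Reverse the control automaton and exchange reads with writes. The question becomes whether the automaton accepts a word $\sigma_1\cdots\sigma_T$ whose writes can be assigned in this way to later reads.

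Such an assignment can be found greedily. Let $K_0=\varepsilon$, and obtain $K_t$ from $K_{t-1}$ as follows. If $\sigma_t={!b}$, append $b$. If $\sigma_t={?b}$, delete the first letter provided that it is $b$. The assignment exists iff $K_T=\varepsilon$. Both operations are monotone for the subword order.

Let $\Sigma$ consist of $D$, $\op{End}$ and the $R_\sigma$. The TBox $\T_1$ contains $X_{q_0}\sqsubseteq A$ for the initial state, $\op{End}\sqsubseteq X_q$ for final states, and $D\sqcap\exists R_\sigma.X_{q'}\sqsubseteq X_q$ for transitions $(q,\sigma,q')$. A skeleton is a path spelling an accepted word. Its yield lists $D(a_0)$, the first edge, $D(a_1)$, the second edge, and so on, and ends with $\op{End}(a_T)$. For all messages $b$ and all $\sigma$, the TBox $\T_2$ contains
\begin{gather*}
P\sqsubseteq A,\qquad \top\sqsubseteq P,\qquad D\sqcap\exists R_{?b}.P\sqsubseteq P,\qquad D\sqcap\exists R_{!b}.(C_b\sqcap P)\sqsubseteq P,\\
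\op{End}\sqsubseteq C_b,\qquad D\sqsubseteq C_b,\qquad \exists R_\sigma.C_b\sqsubseteq C_b,\qquad D\sqcap\exists R_\sigma.C_b\sqsubseteq C_b\ \text{ if }\sigma\ne{?b}.
\end{gather*}
We claim that a skeleton is matched iff $K_T\ne\varepsilon$.

In a matching derivation, read the tokens $\nt{C_b}$ at $a_t$ from left to right as a word of messages. The node $\nt P$ at $a_t$, if there is one, lies to their right. Tokens keep their order along an edge, and a write may append one token. If $\sigma_{t+1}={?b}$ and the leftmost token is $\nt{C_b}$, then this token cannot move on, since it would use the edge before any use of $D(a_t)$. By induction, the tokens at $a_t$ spell a subword of $K_t$. Some token at $a_T$ uses $\op{End}$, so $K_T\ne\varepsilon$.

Conversely, let the tokens at $a_t$ spell exactly $K_t$, and let $\nt P$ travel to $a_T$. At each $a_t$ with $t<T$, the leftmost token uses $D(a_t)$ first, or $\nt P$ does if there is no token. That token stops if its letter is deleted, and all other tokens move on. If $K_T\ne\varepsilon$, the tokens at $a_T$ use $\op{End}$, and all assertions first appear in the required order.

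Thus containment fails iff the state is reachable. It reduces to equivalence as in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:noncomm}
For the left-absorbing product, containment and equivalence of \ELHr{} TBoxes are \HAck-hard and belong to $\mathbf F_{\omega^{\omega^\omega}}$.
\end{theorem}

\section{Inverse Roles}

The upper bounds rely on requests crossing a cut in one direction only. We now show that some such restriction is necessary. We return to the commutative product and consider \ELI{} TBoxes with axioms $C\sqsubseteq B$. Here $C$ may use $\exists R^-.D$, interpreted through the converse of $R$ with the same monomials. Add the data production $\nt{\exists R^-.D}\to u\,\nt D$, which moves from $a$ to $b$ if $(R(b,a),u)\in\A$. The proofs of Lemma~\ref{lem:grammar} and, for $\T_1$ in \EL, Lemma~\ref{lem:skeleton} carry over.

Encode the computations of a Minsky machine as in Lemma~\ref{lem:machine}, with an empty first block. Each instruction is a conjunction of inequalities of the form~\eqref{eq:ineq}, and of inequalities of that form with $c$ and $c'$ exchanged. As in that lemma, a net $\mathcal N$ accepts the words that are malformed or violate an inequality of the first kind. A second net $\mathcal N'$, reading the word backwards, detects violations of the second kind. Both nets reject exactly when the word encodes a halting computation.

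Take the TBox $\T_1$ from Section~\ref{sec:lower}, with enough names $D_{i,j}$ for both nets. Its paths are symmetric under reversal. Let $\T_2$ contain the axioms for $\mathcal N$, and also those for $\mathcal N'$ with the following changes. Their names outside $\Sigma$ are fresh, each $R_\sigma$ becomes $R_\sigma^-$, the names $\op{Start}$ and $\op{End}$ are exchanged, and $A$ becomes a fresh name $G$. Add $G\sqsubseteq A$ and all axioms $\exists R_\sigma.G\sqsubseteq G$.

A derivation of $A(a_0)$ either simulates $\mathcal N$, or walks to $a_T$ and simulates $\mathcal N'$ from there. The walk uses only edges, all of which the simulation uses anyway. By Lemma~\ref{lem:net}, a skeleton is matched iff one of the nets accepts. Hence $\T_1$ is contained in $\T_2$ iff the machine does not halt. Containment reduces to equivalence as before.

\begin{theorem}\label{thm:inverse}
For the commutative product, containment and equivalence of \ELI{} TBoxes are undecidable, even if all axioms have the form $C\sqsubseteq B$ and the label $1$.
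\end{theorem}

These TBoxes are monadic Datalog programs with extensional schema $\Sigma$, and each assertion of a skeleton has a single label. Their monomials are the sets of facts at the leaves of proof trees, that is, their why-provenance in the sense of~\cite{CLPS24}.

\begin{corollary}
It is undecidable whether two monadic Datalog queries have the same why-provenance on all databases.
\end{corollary}

\section{Conclusions}

We have shown that one can decide whether two TBoxes in restricted \ELHr{} give the same why-provenance to the instances of a concept name on all data. The problem is \HAck-complete, and inverse roles make it undecidable. The left-absorbing product, which simplifies the entailment of a single monomial in~\cite{Pen21}, does not simplify this comparison.

The exact complexity for the left-absorbing product remains open, between \HAck{} and $\mathbf F_{\omega^{\omega^\omega}}$. We also leave open whether the exchange argument extends from concept names to conjunctive queries, and which natural restrictions on the second TBox prevent it from counting and so lead to elementary bounds.

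\end{document}
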